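\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ee}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Vc}{\mathcal V}
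\newcommand{\BUC}{\mathrm{BUC}}
\newcommand{\jb}[1]{\langle #1\rangle}
\title{Wasserstein Distributionally Robust Control at Critical Growth:\\
Jump Limits, Duality, and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gim, Yang, and Kim proved that sampled distributionally robust Bellman values
converge to those of a relaxed differential game when the drift grows in the
disturbance with an exponent below the moment order $r$. We determine the limit
at the critical exponent $r$, which covers affine dynamics with $W_1$ ambiguity.
For both orders of play it solves a nonlocal Isaacs equation in which the
adversary divides one transport budget between drift and jumps. For a
Wasserstein ball of positive radius, the relaxed game gives the limit for every
cost if and only if the drift is $o(|w|^r)$. For drifts that are homogeneous up
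to a remainder $O(|w|^{r-\alpha})$, Lipschitz costs, a large enough discount, and
a moment condition on the center, the error at time step $\Delta$ is
$O(\Delta^{\alpha/(r+2\alpha)})$. In the affine $W_1$ model it is
$O(\Delta^{1/2})$. Both exponents are optimal. For additive homogeneous drifts
of supercritical degree, the relaxed limit is restored.
\end{abstract}

\section{Introduction}

In a robust Bellman recursion with time step $\Delta$, the state moves by
$\Delta f(x,u,w)$ and an adversary picks the law of $w$. A constraint on $r$-th
moments lets the adversary put mass of order $\Delta$ at distance
$\Delta^{-1/r}$. The resulting displacement vanishes if $f=o(|w|^r)$, but has
order one if $f$ grows like $|w|^r$. We study this critical case. It contains a
basic model of distributionally robust optimization (DRO): affine dynamics with
a $W_1$-ball.

Our starting point is the fluid limit of Gim, Yang, and Kim
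\cite[Thm.~2.2]{GYK}. If $f$ and its state Lipschitz constant grow in $w$ with
exponents $q_f,q_L<r$, the sampled values converge locally uniformly to the
values of the game with averaged drift. They also estimate the error under a
uniform velocity moment of order greater than one \cite[Prop.~4.4]{GYK}, and
show by an example that rare jumps can destroy their conclusion at the critical
exponent \cite[Sec.~5.3]{GYK}.

We prove three main results. \emph{The critical limit}
(Theorems~\ref{thm:general} and~\ref{thm:critical}) extends the fluid limit to
$q_f,q_L\le r$ and describes every subsequential limit by a nonlocal equation.
For Wasserstein balls the equation is explicit, and the whole family converges
for asymptotically homogeneous or semialgebraic data. The sampled limit theorem
of \cite{GYK} is a special case, and Theorem~\ref{thm:iff} gives the exact
condition for its conclusion within this range. \emph{Sharp rates}
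(Theorems~\ref{thm:rate} and~\ref{thm:sharp}) hold at the critical exponent,
where no velocity moment above the first is bounded over the ball. \emph{The
supercritical limit} (Theorem~\ref{thm:super}) completes the picture for
additive homogeneous disturbances: the relaxed game gives the limit for every
degree except $r$.

To retain the mass that escapes to infinity we use a compactification in the
spirit of DiPerna and Majda \cite{DM} and Alibert and Bouchitt\'e \cite{AB}.
The transport budget then splits as in the Brezis--Lieb lemma \cite{BL}.
Escaping worst-case mass is familiar in static DRO \cite{EK,GK}. Limits are
identified by the method of Barles and Souganidis \cite{BS}. Our estimates
double variables and couple jumps, as in \cite{JK,GMS}; the common modulus and
the logarithmic localization follow \cite{GYK}.

Scaling limits of Wasserstein perturbations were obtained in
\cite{BEK,FKN,NNPS} for orders greater than one, and in \cite{FKN2} for
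superlinear transport costs. There the ambiguity adds a local term to the
generator. Li and Zong \cite{LZ} characterize the validity of Peng's law of
large numbers and show that a bounded first moment does not suffice. Hu, Jiang,
Liang, and Peng \cite{HJLP} obtain nonlinear L\'evy limits for i.i.d.\ sums
under a consistency hypothesis. In the affine model our equation contains a
global slope, an operator studied by L\^e and Tapia-Garc\'ia \cite{LT}.

Sections~\ref{sec:model}--\ref{sec:hj} set up the model and the equations.
Sections~\ref{sec:limit}--\ref{sec:super} treat the limit, its dual form, the
rates, and supercritical growth. Section~\ref{sec:examples} compares the models
through examples.

\section{Model and Standing Assumptions}\label{sec:model}

\subsection{Standing Assumptions}

Fix $r\ge1$, a nonempty compact Euclidean control set $U$, and a closed set
$W\subset\R^\ell$. Write $[w]=1+|w|^r$ and $\jb x=(1+|x|^2)^{1/2}$, and let
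$|\xi|$ be the mass of a measure $\xi\ge0$. The laws on $W$ with finite $r$-th
moment form $\Pc_r(W)$, and
$\Dc_\theta(\nu)=\{\mu\in\Pc_r(W):W_r(\mu,\nu)\le\theta\}$ is the Wasserstein
ball about $\nu\in\Pc_r(W)$. Optimal couplings exist, and
$W_r^r(\cdot,\nu)$ is convex and weakly lower semicontinuous \cite{Villani}.

\begin{assumption}\label{ass}
Unless stated otherwise, we assume the following.
\begin{enumerate}[label=(A\arabic*)]
\item $\Dc\subset\Pc_r(W)$ is nonempty and
$m:=\sup_{\mu\in\Dc}\int[w]\dd\mu<\infty$.
\item $f:\R^d\times U\times W\to\R^d$ is continuous and
$|f(x,u,w)-f(y,u,w)|\le L_f[w]\,|x-y|$.
\item $|f(0,u,w)|\le C_f[w]$, and for each $x$ the maps
$u\mapsto f(x,u,w)/[w]$, $w\in W$, are equicontinuous.
\item $\rho>0$, and $c:\R^d\times U\to[0,M]$ is continuous with
$|c(x,u)-c(y,u)|\le\omega(|x-y|)$ for a bounded, nondecreasing, concave
modulus $\omega$.
\end{enumerate}
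\end{assumption}

We call $f$ \emph{subcritical} if $f(x,u,w)/[w]\to0$ as $|w|\to\infty$ in $W$,
for each $(x,u)$. When $q_f,q_L<r$ this convergence is locally uniform, which
also gives the equicontinuity in (A3). Thus the hypotheses of \cite{GYK} imply
ours.

Put $L=mL_f$, fix any $\Lambda>L$, and define
\[
 \Omega(z)=\int_0^\infty\ee^{-\rho t}\omega(\ee^{\Lambda t}z)\dd t .
\]
This is a bounded, nondecreasing, concave modulus. Differentiating
$\Omega(\ee^{\Lambda s}z)=\ee^{\rho s}\int_s^\infty\ee^{-\rho t}
\omega(\ee^{\Lambda t}z)\dd t$ shows that $\Omega\in C^1(0,\infty)$ and
\begin{equation}\label{eq:ode}
 \rho\Omega(z)=\omega(z)+\Lambda z\Omega'(z).
\end{equation}

\subsection{Sampled and Relaxed Values}

For a set $A$ of adversarial actions, let $\Ec_A^+=\inf_{u\in U}\sup_A$ and
$\Ec_A^-=\sup_A\inf_{u\in U}$. Statements without a sign hold for each order.
For $0<\Delta\le1$ the sampled operator is
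\[
 (T_\Delta v)(x)=\Ec_\Dc\Bigl\{\Delta c(x,u)+\ee^{-\rho\Delta}
 \int v(x+\Delta f(x,u,w))\,\mu(\mathrm dw)\Bigr\}.
\]

\begin{lemma}\label{lem:fixed}
Under (A1), (A2), and (A4), $T_\Delta$ has a unique fixed point
$v_\Delta\in\BUC(\R^d)$. The function $\hat v_\Delta=\ee^{-\rho\Delta}v_\Delta$
takes values in $[0,M/\rho]$, has modulus $\Omega$, and satisfies
\begin{equation}\label{eq:discrete}
 \rho_\Delta\hat v_\Delta(x)=\Ec_\Dc\{c(x,u)+\Lc_\Delta^{u,\mu}\hat v_\Delta(x)\},
 \qquad
 \Lc_\Delta^{u,\mu}v(x):=\int\frac{v(x+\Delta f(x,u,w))-v(x)}{\Delta}\dd\mu,
\end{equation}
where $\rho_\Delta=(\ee^{\rho\Delta}-1)/\Delta$.
\end{lemma}

\begin{proof}
We repeat the argument of \cite[Lem.~4.1]{GYK}. The operator is monotone and
contracts the supremum norm by $\ee^{-\rho\Delta}$. If $v$ has a nondecreasing
concave modulus $\varpi$, Jensen's inequality gives $T_\Delta v$ the modulus
$\Delta\omega(z)+\ee^{-\rho\Delta}\varpi((1+\Delta L)z)$. Iteration from zero
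therefore converges to a fixed point in $[0,\Delta M/(1-\ee^{-\rho\Delta})]$
with modulus $\Delta\sum_{k\ge0}\ee^{-\rho k\Delta}\omega(\ee^{\Lambda k\Delta}z)
\le\ee^{\rho\Delta}\Omega(z)$. Rearranging the fixed-point equation gives
\eqref{eq:discrete}.
\end{proof}

The relaxed drift is $F(x,u,\mu)=\int f(x,u,w)\dd\mu$. By (A2)--(A3) and
Arzel\`a--Ascoli, the fields $F(\cdot,\cdot,\mu)$, $\mu\in\Dc$, have compact
closure for locally uniform convergence. The \emph{relaxed values} $V^\pm$ are
the upper and lower Elliott--Kalton values of the discounted differential game
in which the adversary chooses a field from this closure. For compact metric
action spaces, a continuous drift uniformly Lipschitz in the state, and a cost
as in (A4), these values are $\BUC$ viscosity solutions of the Isaacs equations
\cite{ES}, \cite[Ch.~VIII]{BCD}. Here the equations read
\begin{equation}\label{eq:relaxed}
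 \rho V^\pm=\Ec^\pm_\Dc\{c(x,u)+DV^\pm\cdot F(x,u,\mu)\}.
\end{equation}
Under the hypotheses of \cite{GYK}, $V^\pm$ are the values considered there.

\subsection{Disturbance Laws as Jump Measures}

Let $g_w=f(\cdot,\cdot,w)/[w]$ and let $\Gc$ be the closure of
$\{g_w:w\in W\}$ for locally uniform convergence. It is compact and metrizable,
so pointwise convergence in $\Gc$ implies convergence. Put
$\Kc=[0,\infty]\times\Gc$. The measures on $\Kc$ of mass at most $m$ form a
compact metrizable space $\Mc$ under weak convergence. For $\Delta\ge0$ define
\[
 \pi_\Delta^\mu=\text{the image of }[w]\,\mu(\mathrm dw)\text{ under }
 w\mapsto(\Delta[w],g_w),\qquad
 \Pi_\Delta=\{\pi_\Delta^\mu:\mu\in\Dc\}\subset\Mc .
\]
A unit mass at $(s,g)$ stands for a jump $sg(x,u)$ at rate $1/s$. At $s=0$ it
stands for the drift $g$.

\section{Nonlocal Hamilton--Jacobi Equations}\label{sec:hj}

\subsection{Hamiltonians and Viscosity Solutions}

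For $v\in C_b(\R^d)$ and $x,p,b\in\R^d$, set
\[
 \nabla_sv(x,p;b)=\frac{v(x+sb)-v(x)}{s}\quad(0<s<\infty),\qquad
 \nabla_0v(x,p;b)=p\cdot b,\qquad \nabla_\infty v(x,p;b)=0 .
\]
For $\Delta>0$ and any $p$ we have the exact identity
\begin{equation}\label{eq:exact}
 \Lc_\Delta^{u,\mu}v(x)=\int_\Kc\nabla_sv(x,p;g(x,u))\dd\pi_\Delta^\mu .
\end{equation}
Given a nonempty $\Pi\subset\Mc$, consider
\begin{equation}\label{eq:hj}
 \rho v(x)=H_\Pi[v](x,Dv(x)),\qquad
 H_\Pi[v](x,p):=\Ec_\Pi\Bigl\{c(x,u)+\int_\Kc\nabla_sv(x,p;g(x,u))\dd\pi\Bigr\}.
\end{equation}
Let $D^+v(x)$, respectively $D^-v(x)$, consist of the gradients $D\varphi(x)$
of those $\varphi\in C^1$ for which $v-\varphi$ has a local maximum,
respectively minimum, at $x$. A function $v\in C_b$ is a \emph{subsolution} if
$\rho v(x)\le H_\Pi[v](x,p)$ whenever $p\in D^+v(x)$, a \emph{supersolution} if
the reverse inequality holds whenever $p\in D^-v(x)$, and a \emph{solution} if
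it is both. The integrand is bounded above in the first case and below in the
second, so the integrals exist in the extended reals. For $\Pi=\Pi_0$ we
recover \eqref{eq:relaxed}.

\subsection{Comparison}

One doubling estimate will give uniqueness, the rates, and the supercritical
limit. Let $v_1,v_2\in C_b$, $\sigma\in[0,1]$, $\tau,\beta>0$, and
$\psi(x,y)=|(x-y,\sigma x,\tau)|$. Choose a maximum point $(x,y)$ of
\begin{equation}\label{eq:doubling}
 v_1(x)-v_2(y)-\Omega(\psi(x,y))-\beta\log\jb x-\beta\log\jb y .
\end{equation}
At this point write $\psi=\psi(x,y)$, $\kappa=\Omega'(\psi)\ge0$, and
\begin{gather*}
 p_1=\kappa D_x\psi+\frac{\beta x}{\jb x^2}\in D^+v_1(x),\qquad
 p_2=-\kappa D_y\psi-\frac{\beta y}{\jb y^2}\in D^-v_2(y),\\
 N(a,b)=\kappa|(a-b,\sigma a)|+\frac{\beta|a|}{\jb x}+\frac{\beta|b|}{\jb y},
 \qquad
 Q(a,b)=\frac{\kappa|(a-b,\sigma a)|^2}{2\psi}
 +\frac{\beta|a|^2}{2\jb x^2}+\frac{\beta|b|^2}{2\jb y^2}.
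\end{gather*}

\begin{lemma}\label{lem:doubling}
\begin{enumerate}[label=(\roman*)]
\item For all $a,a',b,b'\in\R^d$, we have
$|p_1\cdot a-p_2\cdot b|\le N(a,b)$ and
\begin{multline}\label{eq:increment}
 [v_1(x+a+a')-v_1(x)]-[v_2(y+b+b')-v_2(y)]\\
 \le N(a,b)+p_1\cdot a'-p_2\cdot b'+Q(a',b').
\end{multline}
In \eqref{eq:increment}, the two $\beta$-terms of $N(a,b)$ may be replaced by
$\beta\log(1+|a|)+\beta\log(1+|b|)$.
\item For $g\in\Gc$ and $u\in U$,
$N(g(x,u),g(y,u))\le\kappa(L_f\psi+\sigma C_f)+2\beta(L_f+C_f)$.
\item If $\rho(v_1(x)-v_2(y))\le\omega(|x-y|)+\Lambda\kappa\psi+\epsilon$, then
for every $x_0$,
\[
 v_1(x_0)-v_2(x_0)\le\Omega(\psi(x_0,x_0))+\epsilon/\rho+2\beta\log\jb{x_0}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The first bound in (i) is Cauchy--Schwarz. By maximality, the left side of
\eqref{eq:increment} is at most the increment of the penalty. Bound $\Omega$
and $\log$ by their tangent lines, and apply
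\[
 |Z+z+z'|\le|Z|+|z|+\frac{Z\cdot z'}{|Z|}+\frac{|z'|^2}{2|Z|}
\]
at $Z=(x-y,\sigma x,\tau)$, $(x,1)$, and $(y,1)$. For the variant, first use
$\jb{x+a'+a}\le(1+|a|)\jb{x+a'}$, and likewise in $y$. For (ii), note that $g$
is $L_f$-Lipschitz in the state and $|g(0,u)|\le C_f$. In (iii),
$|x-y|\le\psi$ and \eqref{eq:ode} show that the maximum of
\eqref{eq:doubling} is at most $\epsilon/\rho$. Evaluate at $(x_0,x_0)$.
\end{proof}

\begin{theorem}\label{thm:comparison}
If $v_1$ is a subsolution and $v_2$ a supersolution of \eqref{eq:hj}, then
$v_1\le v_2$.
\end{theorem}

\begin{proof}
Take $\sigma=0$. Lemma~\ref{lem:doubling}(i)--(ii) gives, for every
$(s,g)\in\Kc$ and $u\in U$,
\[
 \nabla_sv_1(x,p_1;g(x,u))\le\nabla_sv_2(y,p_2;g(y,u))+L_f\kappa\psi+C\beta .
\]
Integrate against $\pi$, add the costs, and apply $\Ec_\Pi$. The viscosity
inequalities yield
$\rho(v_1(x)-v_2(y))\le\omega(|x-y|)+L\kappa\psi+Cm\beta$. Now use (iii) and
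let $\beta,\tau\downarrow0$.
\end{proof}

\section{From Sampled DRO to the Jump Equation}\label{sec:limit}

\subsection{General Ambiguity Sets}

Write $\Pi_{\Delta_n}\to\Pi$ for Hausdorff convergence of the closures to a
compact set $\Pi$. Equivalently, every cluster point of a sequence
$\pi_n\in\Pi_{\Delta_n}$ lies in $\Pi$, and every element of $\Pi$ is the limit
of such a sequence. As $\Mc$ is compact, every sequence $\Delta_n\to0$ has a
subsequence along which the sets converge.

\begin{theorem}\label{thm:general}
If $\Delta_n\to0$ and $\Pi_{\Delta_n}\to\Pi$, then \eqref{eq:hj} has a unique
solution $\Vc_\Pi$, and $v_{\Delta_n}\to\Vc_\Pi$ locally uniformly.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:fixed} and Theorem~\ref{thm:comparison}, it suffices to show
that any locally uniform subsequential limit $v$ of
$\hat v_n:=\hat v_{\Delta_n}$ is a solution.

\emph{Step 1 (semicontinuity).} Let $p\in D^+v(x)$. Choose $\varphi\in C^1$
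with $D\varphi(x)=p$ such that $x$ is the strict maximum point of $v-\varphi$
on a closed ball about $x$. Maximum points $x_n$ of $\hat v_n-\varphi$ on that
ball tend to $x$. For $u_n\to u$ put
\[
 h_n(s,g)=\nabla_s\hat v_n(x_n,p;g(x_n,u_n)),\qquad
 h(s,g)=\nabla_sv(x,p;g(x,u)).
\]
If $(s_n,g_n)\to(s,g)$ along a subsequence, then
$\limsup h_n(s_n,g_n)\le h(s,g)$ along it. For $0<s<\infty$ this follows from
locally uniform convergence, and for $s=\infty$ from boundedness. For $s=0$,
the difference quotient of $\hat v_n$ is eventually at most that of $\varphi$.
The same three cases show that $h$ is upper semicontinuous.

If $k\ge h$ is continuous, compactness of $\Kc$ now gives
$\limsup_n\sup_\Kc(h_n-k)\le0$. Since $h$ is a decreasing limit of such
functions,
\begin{equation}\label{eq:fatou}
 \pi_n\to\pi\quad\Longrightarrow\quad
 \limsup_n\int h_n\dd\pi_n\le\int h\dd\pi .
\end{equation}
For $p\in D^-v(x)$, using minimum points $x_n$, we similarly get
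$\liminf\int h_n\dd\pi_n\ge\int h\dd\pi$.

\emph{Step 2 (subsolution).} Fix $u_n=u$. By \eqref{eq:discrete} and
\eqref{eq:exact}, there are $\pi_n\in\Pi_{\Delta_n}$ with
$\rho_{\Delta_n}\hat v_n(x_n)\le c(x_n,u)+\int h_n\dd\pi_n+1/n$. A cluster
point $\pi\in\Pi$ satisfies $\rho v(x)\le c(x,u)+\int h\dd\pi$ by
\eqref{eq:fatou}. This is the required inequality for $\Ec^+$. For $\Ec^-$ the
sequence $\pi_n$, and hence $\pi$, can be chosen independently of $u$.

\emph{Step 3 (supersolution).} Let $p\in D^-v(x)$, $\pi\in\Pi$, and
$\Pi_{\Delta_n}\ni\pi_n\to\pi$. There are $u_n$ with
$\rho_{\Delta_n}\hat v_n(x_n)\ge c(x_n,u_n)+\int h_n\dd\pi_n-1/n$. A cluster
point $u$ satisfies $\rho v(x)\ge c(x,u)+\int h\dd\pi$. This settles $\Ec^-$.
For $\Ec^+$ the sequence $u_n$, and hence $u$, can be chosen independently of
$\pi$.
\end{proof}

\begin{corollary}\label{cor:sub}
Every limit in Theorem~\ref{thm:general} satisfies $\Vc_\Pi\ge V$. If $f$ is
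subcritical, then $v_\Delta\to V$ locally uniformly.
\end{corollary}

\begin{proof}
Since $\pi^\mu_\Delta\to\pi^\mu_0$ for fixed $\mu$, we have $\Pi_0\subset\Pi$.
So $V$ is a subsolution for $\Pi$, and comparison applies. Suppose $f$ is
subcritical and $\pi=\lim\pi_{\Delta_n}^{\mu_n}$. Then
\[
 \int\min\{s,1\}|g(x,u)|\dd\pi
 \le m\limsup_n\sup_w\min\{\Delta_n[w],1\}|g_w(x,u)|=0 .
\]
Hence on $\Pi$ the payoff in \eqref{eq:hj} equals
$c(x,u)+p\cdot\int g(x,u)\dd\pi$. This expression is continuous on
$U\times\Mc$, and applying $\Ec_{\Pi_\Delta}$ to it gives the relaxed
Hamiltonian for every $\Delta$. The same is therefore true of $\Ec_\Pi$.
\end{proof}

\subsection{Wasserstein Balls}

A compact, possibly empty, set $\Jc\subset\Kc$ is the \emph{jump set} of
$\Delta_n\to0$ if it contains all cluster points of the sequences
$(\Delta_n[w_n],g_{w_n})$ with $w_n\in W$, $|w_n|\to\infty$, and each of its
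points is the limit of such a sequence.

\begin{lemma}\label{lem:jump}
Every sequence $\Delta_n\to0$ has a subsequence with a jump set. All sequences
have one common jump set in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $W$ is a cone and $f-f^\infty=o(|w|^r)$ for each $(x,u)$, where
$f^\infty$ is positively $r$-homogeneous in $w$. Then
$\Jc=[0,\infty]\times\{f^\infty(\cdot,\cdot,e):e\in\Sigma\}$, where
$\Sigma=\{e\in W:|e|=1\}$.
\item $W$ and all the maps $f(x,u,\cdot)$ are definable in one o-minimal
expansion of $(\R,+,\cdot,\exp)$.
\end{enumerate}
\end{lemma}

The structure $(\R,+,\cdot,\exp)$ is itself o-minimal \cite{Wilkie}. So (b)
covers semialgebraic data, and finite formulas that also involve $\exp$, $\log$,
or real powers.

\begin{proof}
Let $\Gamma_\Delta$ be the closure of $\{(\Delta[w],g_w,1/[w]):w\in W\}$ in the
compact space $\Kc\times[0,1]$. Along a subsequence,
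$\Gamma_{\Delta_n}$ has a Hausdorff limit $\Gamma$, and
$\{k\in\Kc:(k,0)\in\Gamma\}$ is then the jump set.

In case (a), $g_{te}(x,u)\to f^\infty(x,u,e)$ as $t\to\infty$, uniformly in
$e\in\Sigma$. Thus $e\mapsto f^\infty(\cdot,\cdot,e)$ is continuous into $\Gc$,
and $g_{w_n}\to f^\infty(\cdot,\cdot,e)$ if $|w_n|\to\infty$ and
$w_n/|w_n|\to e$. Every $s\in[0,\infty]$ is a limit of $\Delta_n[t_ne]$ with
$t_n\to\infty$. This gives the formula.

In case (b), take a dense sequence $(x_j,u_j)$ and metrize $\Kc\times[0,1]$ by
\[
 \Bigl|\frac1{1+s}-\frac1{1+s'}\Bigr|+|t-t'|
 +\sum_{j\ge1}2^{-j}\min\{1,|(g-g')(x_j,u_j)|\}.
\]
If the sum is stopped at $j=n$, the distance from a fixed point to
$\Gamma_\Delta$ is a bounded definable function of $\Delta$. Such a function
is monotone near $0$ \cite[Ch.~3]{vdD}, and so has a limit. The omitted terms
total at most $2^{-n}$, so the full distance also converges. All subsequential
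limits $\Gamma$ have the same distance function, and hence coincide.
\end{proof}

\begin{theorem}[The Critical Limit]\label{thm:critical}
Let $\Dc=\Dc_\theta(\nu)$, and let $\Delta_n\to0$ have jump set $\Jc$. Then
$v^\pm_{\Delta_n}$ converges locally uniformly to the unique solution
$\Vc^\pm$ of
\begin{equation}\label{eq:critical}
 \rho v(x)=\Ec^\pm\Bigl\{c(x,u)+Dv(x)\cdot F(x,u,\mu)
 +\int_\Jc\nabla_sv\bigl(x,Dv(x);g(x,u)\bigr)\,\xi(\mathrm ds,\mathrm dg)\Bigr\},
\end{equation}
where the adversary chooses $\mu\in\Pc_r(W)$ and a measure $\xi\ge0$ on $\Jc$
subject to
\begin{equation}\label{eq:budget}
 W_r^r(\mu,\nu)+|\xi|\le\theta^r .
\end{equation}
In cases (a) and (b) of Lemma~\ref{lem:jump}, $v_\Delta^\pm\to\Vc^\pm$ as
$\Delta\downarrow0$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:general}, it is enough to prove
$\Pi_{\Delta_n}\to\{\pi_0^\mu+\xi:\eqref{eq:budget}\text{ holds}\}$.

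\emph{Step 1 (cluster points obey the budget).} Let
$\pi_{\Delta_n}^{\mu_n}\to\pi$ along a subsequence. By tightness we may assume
$\mu_n\to\mu\in\Pc_r(W)$ weakly. For all but countably many $R$,
$\one_{|w|\le R}[w]\mu_n\to\one_{|w|\le R}[w]\mu$ weakly. A diagonal choice
gives $R_n\to\infty$ with $\one_{|w|\le R_n}[w]\mu_n\to[w]\mu$ weakly. Since
$\Delta_n[w]\to0$ locally uniformly, the part of $\pi_{\Delta_n}^{\mu_n}$
coming from $|w|\le R_n$ tends to $\pi_0^\mu$. The rest tends to a measure
$\xi\ge0$, which is supported in $\Jc$ by the definition of the jump set.

Let $(w_n,w_0)$ couple $\mu_n$ and $\nu$ optimally, and put
$E_n=\{|w_n|>R_n\}$. Then $\PP(E_n)\to0$, so $\|w_0\one_{E_n}\|_{L^r}\to0$.
By Minkowski's inequality,
\[
 |\xi|=\lim\E\bigl([w_n];E_n\bigr)=\lim\E\bigl(|w_n-w_0|^r;E_n\bigr).
\]
The variable $w_n\one_{E_n^c}+w_0\one_{E_n}$ converges in law to $\mu$, whence
$W_r^r(\mu,\nu)\le\liminf\E(|w_n-w_0|^r;E_n^c)$. Adding these relations gives
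\eqref{eq:budget}.

\emph{Step 2 (every action is a limit).} If $\xi=0$, take $\mu_n=\mu$. The set
of limits is closed, so otherwise we may assume that \eqref{eq:budget} is strict
and that $\xi=\sum_i\xi_i\delta_{k_i}$ is a finite sum. Choose
$|w_{i,n}|\to\infty$ with $(\Delta_n[w_{i,n}],g_{w_{i,n}})\to k_i$, and set
\[
 t_{i,n}=\xi_i/[w_{i,n}],\qquad
 \mu_n=\Bigl(1-\sum_it_{i,n}\Bigr)\mu+\sum_it_{i,n}\delta_{w_{i,n}} .
\]
Then $\pi_{\Delta_n}^{\mu_n}\to\pi_0^\mu+\xi$. By convexity,
\[
 W_r^r(\mu_n,\nu)\le W_r^r(\mu,\nu)+\sum_it_{i,n}\int|w_{i,n}-w|^r\dd\nu
 \longrightarrow W_r^r(\mu,\nu)+|\xi|<\theta^r ,
\]
so $\mu_n\in\Dc$ for large $n$.
\end{proof}

\subsection{When the Relaxed Game Is the Limit}

\begin{theorem}\label{thm:iff}
Let $\Dc=\Dc_\theta(\nu)$ with $\theta>0$, and fix $\rho$ and either order.
Then $v_\Delta\to V$ pointwise for every cost satisfying (A4) if and only if
$f$ is subcritical.
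\end{theorem}

\begin{proof}
Sufficiency is Corollary~\ref{cor:sub}. If $f$ is not subcritical, there are
$|w_n|\to\infty$ with $g_{w_n}\to g$ and $g(x_0,u_0)\ne0$ for some
$(x_0,u_0)$. A subsequence of $\Delta_n=1/[w_n]$ has a jump set, and this set
contains $(1,g)$. Choose $0\le\varphi\in C_c^\infty(\R^d)$ vanishing near $x_0$
and positive at $x_0+g(x_0,u_0)$. The function
\[
 c_0(x)=\rho\varphi(x)-\Ec_\Dc\{|u-u_0|+D\varphi(x)\cdot F(x,u,\mu)\}
\]
is Lipschitz, has compact support, and vanishes at $x_0$. Put
$k=\|c_0\|_\infty$ and $c(x,u)=c_0(x)+k+|u-u_0|$. Then $\varphi+k/\rho$ solves
\eqref{eq:relaxed}, so it equals $V$. For the action
$(\nu,\theta^r\delta_{(1,g)})$ and $v=V$, the payoff in \eqref{eq:critical} at
$x_0$ is
\[
 k+|u-u_0|+\theta^r\varphi(x_0+g(x_0,u)).
\]
Its minimum over $U$ exceeds $k=\rho V(x_0)$. Hence $V$ does not solve
\eqref{eq:critical}, and is not the limit along this subsequence.
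\end{proof}

\section{Kantorovich Duality with Jumps}\label{sec:dual}

The upper relaxed Hamiltonian has a dual form \cite{GYK}, based on static
Wasserstein duality \cite{BM,GK}. Jumps alter it only by a lower bound on the
multiplier. Define
\[
 S(u)=\max\Bigl\{0,\sup_{(s,g)\in\Jc}\nabla_sv(x,p;g(x,u))\Bigr\}\in[0,\infty].
\]

\begin{proposition}\label{prop:dual}
Let $\theta>0$ and $p\in D^+v(x)\cup D^-v(x)$. For $\Ec^+$, the right side of
\eqref{eq:critical}, with $p$ in place of $Dv(x)$, equals
\[
 \inf_{u\in U}\ \inf_{S(u)\le\lambda<\infty}\Bigl\{c(x,u)+\lambda\theta^r
 +\int\sup_{w'\in W}\bigl(p\cdot f(x,u,w')-\lambda|w'-w|^r\bigr)\,
 \nu(\mathrm dw)\Bigr\}.
\]
\end{proposition}

\begin{proof}
Fix $u$. If $S=S(u)=\infty$, both inner problems have value $+\infty$.
Otherwise, maximizing over $\xi$ first gives the value $c(x,u)+P(\theta^r)$,
where
\[
 P(b)=\sup\bigl\{p\cdot F(x,u,\mu)+S\,(b-W_r^r(\mu,\nu)):
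 W_r^r(\mu,\nu)\le b\bigr\}.
\]
This function is finite, nondecreasing, and concave on $[0,\infty)$. It has a
supergradient at $\theta^r$, so
$P(\theta^r)=\min_{\lambda\ge0}\{\lambda\theta^r+\sup_{b\ge0}(P(b)-\lambda b)\}$.
The inner supremum is infinite for $\lambda<S$. For $\lambda\ge S$ it is
$\sup_{\mu\in\Pc_r(W)}\{p\cdot F(x,u,\mu)-\lambda W_r^r(\mu,\nu)\}$.
Integration against an optimal coupling bounds this by the stated integral.
For the converse, let $(z_j)$ be dense in $W$, transport $w$ to the best of
$w,z_1,\dots,z_n$, and use monotone convergence.
\end{proof}

Consider the \emph{affine $W_1$ model}: $r=1$, $W=\R^\ell$, and
$f=f^\circ(x,u)+G(x,u)w$. Lemma~\ref{lem:jump}(a) applies with $f^\infty=Gw$,
and the points with $s=0$ give $S\ge|G^{\mathsf T}p|$. The integral in
Proposition~\ref{prop:dual} then equals $p\cdot F(x,u,\nu)$. Thus $\Vc^+$
solves
\begin{equation}\label{eq:affine}
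 \rho v=\inf_{u\in U}\Bigl\{c+Dv\cdot F(x,u,\nu)
 +\theta\max\Bigl(|G^{\mathsf T}Dv|,\
 \sup_{z\ne0}\frac{v(x+Gz)-v(x)}{|z|}\Bigr)\Bigr\}.
\end{equation}
The relaxed equation retains only the first entry of the maximum.

\section{Sharp Rates at Critical Growth}\label{sec:rate}

In this section and the next, $W$ is a closed cone, $\Dc=\Dc_\theta(\nu)$,
$\theta>0$, and $w_0$ has law $\nu$. Constants $C$ depend only on the data and
$\Lambda$.

\subsection{Truncation within the Budget}

Fix a compactly supported law $\bar\mu$ on $W$ with
$W_r^r(\bar\mu,\nu)\le\theta^r/2$. If a budget is exceeded by a small amount
$\epsilon$, mixing with $\bar\mu$ at weight $t=2\epsilon/\theta^r$ restores it,
because
\begin{equation}\label{eq:repair}
 (1-t)(\theta^r+\epsilon)+t\theta^r/2\le\theta^r .
\end{equation}
Let $\eta_R$ be the supremum of $\|w_0\one_E\|_{L^r}$ over events with
$\PP(E)\le mR^{-r}$, on any probability space. Then $\eta_R\to0$ as
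$R\to\infty$. If $0<\alpha\le1$ and $w_0\in L^{r/(1-\alpha)}$, H\"older's
inequality gives $\eta_R\le CR^{-\alpha}$.

\begin{lemma}\label{lem:split}
The following hold for large $R$ and all $\mu\in\Dc$. Let $w'\sim\mu$, and let
$\mu^R$ be the law of $w'\one_{|w'|\le R}$.
\begin{enumerate}[label=(\roman*)]
\item $W_r^r(\mu^R,\nu)+\E(|w'|^r;|w'|>R)\le W_r^r(\mu,\nu)+C\eta_R$.
\item Take $w'$, $\bar w\sim\bar\mu$, and an event $I$ of probability
$C'\eta_R$ independent, where $C'=2C/\theta^r$. Put $(w,\zeta)=(\bar w,0)$ on
$I$, and $(w,\zeta)=(w'\one_{|w'|\le R},w'\one_{|w'|>R})$ off $I$. Then
$|w|\le R$ and $W_r^r(\mathrm{Law}(w),\nu)+\E|\zeta|^r\le\theta^r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Couple $w'$ and $w_0$ optimally and let $E=\{|w'|>R\}$. The left side of (i)
is at most
$\E(|w'-w_0|^r;E^c)+\eta_R^r+(\|(w'-w_0)\one_E\|_{L^r}+\eta_R)^r$. This proves
(i), and (ii) follows by convexity and \eqref{eq:repair}.
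\end{proof}

\subsection{The Error Estimate}

\begin{theorem}[Rates at Critical Growth]\label{thm:rate}
Assume one of the following.
\begin{enumerate}[label=(\alph*)]
\item For some $0<\alpha\le1$ and some $f^\infty$ positively $r$-homogeneous
in $w$,
\begin{equation}\label{eq:remainder}
 |f(x,u,w)-f^\infty(x,u,w)|\le C\jb x(1+|w|^{r-\alpha}),\qquad
 w_0\in L^{r/(1-\alpha)}.
\end{equation}
Set $\gamma=\alpha/(r+2\alpha)$.
\item The model is the affine $W_1$ model and $w_0\in L^2$. Set $\gamma=1/2$.
\end{enumerate}
Then, for both orders, all $x$, and all $\Delta\in(0,1]$,
\[
 |v_\Delta(x)-\Vc(x)|\le C\bigl(\Omega(\jb x\Delta^\gamma)+\Delta\bigr).
\]
If $c$ is uniformly Lipschitz in $x$ and $\rho>L$, the error is at most
$C\jb x\Delta^\gamma$.
\end{theorem}

For $\alpha=1$ the moment condition means that $\nu$ has bounded support.
Empirical centers satisfy all these moment conditions.

\begin{proof}
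We may assume that $\Delta$ is small. Write $f_w,f^\infty_w,F_\mu$ for the
corresponding fields on $\R^d\times U$. A continuous surjection between compact
metric spaces has a Borel section, and mass at $s=\infty$ has no effect. By
Lemma~\ref{lem:jump}(a), we may therefore regard an action as a pair
$(\mu,\xi)$ satisfying \eqref{eq:budget}, with $\xi$ on
$[0,\infty)\times\Sigma$. Its generator is
\[
 \Lc^{u,\mu,\xi}v(y,p)=p\cdot F_\mu(y,u)
 +\int\nabla_sv(y,p;f_e^\infty(y,u))\,\xi(\mathrm ds,\mathrm de).
\]
Also $\int[w]\dd\mu+|\xi|\le m$, since the action represents an element of
$\Mc$.

\emph{Step 1 (matched actions).} For a random $\zeta\in W$, let $\xi_\zeta$ be
the image of $|\zeta|^r\PP$ under $(\Delta|\zeta|^r,\zeta/|\zeta|)$. By
homogeneity,
\[
 \Delta^{-1}\E\bigl[v(y+\Delta f^\infty_\zeta(y,u))-v(y)\bigr]
 =\int\nabla_sv(y,p;f_e^\infty(y,u))\dd\xi_\zeta .
\]
Given $\eta\ge0$ and $K>0$, call a law $\mu'\in\Dc$ and an action $(\mu,\xi)$
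\emph{matched} if there are $w'\sim\mu'$, $\zeta$, and a random field $B$ on
one probability space with the following properties. The measure
$\xi_0=\xi-\xi_\zeta$ is nonnegative, and $\xi_0(s>\Delta K)\le C\eta$. With
$\bar F=F_\mu+\int f_e^\infty\dd\xi_0$, at every $(x,u)$,
\begin{equation}\label{eq:match}
 \E|f_{w'}-B-f_\zeta^\infty|+|\E B-\bar F|\le C\eta\jb x,\qquad
 \E|B|^2\le CK\jb x^2 .
\end{equation}
Steps 3 and 4 will match every law to an action and every action to a law, with
$\varepsilon:=\eta+\sqrt{\Delta K}\le C\Delta^\gamma$.

\emph{Step 2 (matching implies the estimate).} Use \eqref{eq:doubling} with
$(v_1,v_2)=\pm(\hat v_\Delta,\Vc)$, $\sigma=A\varepsilon$, and
$\tau=A^2\varepsilon$. Here $A\ge1$ will be fixed below, and $\Delta$ is small
enough that $\sigma\le1$. Put
\[
 X=\jb x+\jb y,\qquad
 \mathcal R=\kappa\bigl(\eta X+\Delta KX^2/\psi\bigr)+\beta .
\]
Fix a matched pair and a control $u$, which we suppress. Apply
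\eqref{eq:increment} with $a'=\Delta B(x)$, $a=\Delta(f_{w'}-B)(x)$,
$b=\Delta f_\zeta^\infty(y)$, and $b'=0$. Take expectations and divide by
$\Delta$. Since $N$ is a seminorm, \eqref{eq:match} gives
\[
 \Lc_\Delta^{\mu'}v_1(x)-\int\nabla_sv_2\dd\xi_\zeta
 \le p_1\cdot\bar F(x)+\int N(f_e^\infty(x),f_e^\infty(y))\dd\xi_\zeta
 +C\mathcal R,
\]
where $\nabla_sv_2$ is evaluated at $(y,p_2;f_e^\infty(y))$. Next use
\eqref{eq:increment} with only $b'$, or only $b$, nonzero and equal to
$sf_e^\infty(y)$. This yields
\[
 -\nabla_sv_2\le-p_2\cdot f_e^\infty(y)
 +\min\{sQ(0,f_e^\infty(y)),\,2N(0,f_e^\infty(y))\}.
\]
Taking the first entry for $s\le\Delta K$ and the second otherwise, we obtain
\[
 -p_2\cdot F_\mu(y)-\int\nabla_sv_2\dd\xi_0\le-p_2\cdot\bar F(y)+C\mathcal R .
\]
Moreover,
\[
 p_1\cdot\bar F(x)-p_2\cdot\bar F(y)\le\int N(g_w(x),g_w(y))[w]\dd\mu
 +\int N(f_e^\infty(x),f_e^\infty(y))\dd\xi_0 .
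\]
Add these estimates and use Lemma~\ref{lem:doubling}(ii). Since
$\sigma X\le3\psi$ and $\sigma\le\psi/A$,
\[
 \Lc_\Delta^{\mu'}v_1(x)-\Lc^{\mu,\xi}v_2(y,p_2)
 \le L\kappa\psi+C\kappa\sigma+C\mathcal R
 \le(L+C/A)\kappa\psi+C\beta ,
\]
with $C$ independent of $A$. Fix $A$ so that $L+C/A\le\Lambda$.

The matching does not depend on $u$, so this inequality passes through both
$\Ec^+$ and $\Ec^-$. When $v_2=\Vc$, match each law to an action and use the
supersolution inequality at $(y,p_2)$. When $v_2=-\Vc$, match each action to a
law and use the subsolution inequality at $(y,-p_2)$. Together with
\eqref{eq:discrete}, both cases give
\[
 \rho(v_1(x)-v_2(y))\le\omega(|x-y|)+\Lambda\kappa\psi+C(\beta+\Delta).
\]
By Lemma~\ref{lem:doubling}(iii), letting $\beta\downarrow0$ gives
$|\hat v_\Delta-\Vc|(x_0)\le\Omega(A^2\varepsilon\jb{x_0})+C\Delta$. Concavity
of $\Omega$ gives the first claim. For the second, take
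$\omega(z)=\min\{L_cz,M\}$, with $L_c$ the Lipschitz constant of $c$, and
$\Lambda<\rho$.

\emph{Step 3 (matching in case (a)).} Set $R=\Delta^{-1/(r+2\alpha)}$,
$\eta=R^{-\alpha}$, and $K=R^r$, so that $\varepsilon=2\Delta^\gamma$. By
\eqref{eq:remainder},
\begin{equation}\label{eq:far}
 |f_z-f_z^\infty|+|f(x,u,0)|\le C\eta\jb x|z|^r\qquad(|z|\ge R).
\end{equation}
Given $\mu'\in\Dc$, take $(w',w,\zeta)$ from Lemma~\ref{lem:split}(ii). Put
$\mu=\mathrm{Law}(w)$, $\xi=\xi_\zeta$, and $B=f_w$. Then \eqref{eq:budget}
holds, $\xi_0=0$, and $\E B=\bar F$. The first term of \eqref{eq:match} is
controlled by independence on $I$, and by \eqref{eq:far} off $I$. Finally,
$\E[w]^2\le(1+K)m$ gives the second-moment bound.

Conversely, fix an action $(\mu,\xi)$. Let $\xi'$ be the image of
$\one_{|w|>R}|w|^r\mu(\mathrm dw)$ under $w\mapsto(0,w/|w|)$. By
Lemma~\ref{lem:split}(i) and \eqref{eq:far},
\[
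 W_r^r(\mu^R,\nu)+|\xi+\xi'|\le\theta^r+C\eta,\qquad
 F_\mu=F_{\mu^R}+\int f_e^\infty\dd\xi'+O(\eta\jb x).
\]
Define
\begin{equation}\label{eq:realize}
 z(s,e)=\max\{s/\Delta,K\}^{1/r}e,\qquad
 \vartheta=\text{the image of }|z|^{-r}(\xi+\xi')\text{ under }z .
\end{equation}
Then $|\vartheta|\le C/K\le C\eta$. As $|z|\ge R$, Minkowski's inequality gives
$\iint|z-w|^r\dd\nu\dd\vartheta\le(1+C/R)|\xi+\xi'|$. By convexity and
\eqref{eq:repair}, there is $t\le C\eta$ such that
\[
 \mu'=(1-t)\bigl((1-|\vartheta|)\mu^R+\vartheta\bigr)+t\bar\mu\in\Dc .
\]
Let $w'\sim\mu'$, $\zeta=w'\one_{|w'|>R}$, and $B=f_{w'}\one_{|w'|\le R}$.
Then $\xi_\zeta=(1-t)\one_{s>\Delta K}\,\xi$, so $\xi_0$ is as required, and
\[
 \E B=F_{\mu^R}+\int_{s\le\Delta K}K^{-1}f_{Re}\dd(\xi+\xi')+O(\eta\jb x)
 =\bar F+O(\eta\jb x).
\]
The other bounds in \eqref{eq:match} follow from \eqref{eq:far} and truncation,
as before.

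\emph{Step 4 (matching in case (b)).} Take $\eta=0$ and $K=\theta$. Given
$\mu'$, couple $w'\sim\mu'$ optimally with $w_0$, and put $\zeta=w'-w_0$ and
$B=f_{w_0}$. This matches $\mu'$ with the action $(\nu,\xi_\zeta)$.

Given $(\mu,\xi)$, write $\int w\dd(\mu-\nu)=be$ with $|e|=1$ and
$0\le b\le W_1(\mu,\nu)$, and put $\xi'=b\delta_{(0,e)}$. Then
$|\xi+\xi'|\le\theta$, so the measure \eqref{eq:realize} has
$|\vartheta|\le1$. Take $Z\sim\vartheta+(1-|\vartheta|)\delta_0$ independent of
$w_0$. As $\E|Z|\le\theta$, the law $\mu'$ of $w'=w_0+Z$ lies in $\Dc$. With
$\zeta=Z\one_{|Z|>K}$ and $B=f_{w'-\zeta}$, we have
$\xi_\zeta=\one_{s>\Delta K}\,\xi$, $f_{w'}=B+f_\zeta^\infty$, and
$\E B=\bar F$. In both directions, $w_0\in L^2$ bounds $\E|B|^2$.
\end{proof}

\subsection{Optimality of the Exponents}

In case (a), disturbances of size $R$ lose drift of order $R^{-\alpha}$ and
create fluctuations of order $\sqrt{\Delta R^r}$. The next result shows that no
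choice of laws avoids both losses.

\begin{theorem}\label{thm:sharp}
Let $d=1$, $W=\R$, $\rho>0$, and $c(x)=1-\min\{x_-,1\}$, where
$x_-=\max\{-x,0\}$. Let $U$ be a singleton. Consider either model:
\begin{enumerate}[label=(\alph*)]
\item $r\ge1$, $0<\alpha\le1$, $f=(|w|^r-|w|^{r-\alpha})_+-1$, $\nu=\delta_0$,
and $\theta=1$;
\item $r=1$, $f=w$, $\nu=\frac12(\delta_{-3/4}+\delta_{1/4})$, and
$\theta=\frac14$.
\end{enumerate}
Then $L=0$, the corresponding case of Theorem~\ref{thm:rate} applies, and
$\Vc(0)-v_\Delta(0)\ge\Delta^\gamma/C$ for all small $\Delta$.
\end{theorem}

\begin{proof}
In both models $\sup_{\mu\in\Dc}\int f\dd\mu=0$. In (a) this is approached by
$(1-R^{-r})\delta_0+R^{-r}\delta_R$, and in (b) it is attained by a translate
of $\nu$. Hence \eqref{eq:relaxed} gives $\rho V\ge c$ on the dense set where
$D^-V\ne\emptyset$, and so everywhere. As $V\le\Vc\le1/\rho$, we get
$\Vc(0)=1/\rho$.

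\emph{Step 1 (an exponential moment).} Put $Y=\max\{f,-1\}$. We claim that for
small $h>0$ and every law in $\Dc$,
\begin{equation}\label{eq:exp}
 \E Y\le0,\qquad\E Y_+\le1,\qquad\E\ee^{-hY}\ge1+\tfrac1{48}h^{1/(1-\gamma)}.
\end{equation}
We use $\ee^{-y}\ge1-y+\frac13\min\{y^2,|y|\}$, valid for all real $y$. In (b),
testing the $W_1$ constraint with $1$-Lipschitz functions gives $\E Y\le0$,
$\E Y_+\le3/8$, and $\E\min\{|Y|,1\}\ge1/4$. These imply \eqref{eq:exp}.

In (a), put $\Theta=|w|^r$ and $b=\alpha/r$. Then $\E\Theta\le1$ and
$Y=\Theta-1-\min\{\Theta,\Theta^{1-b}\}$, which gives the first two bounds.
Let $K=h^{-1/(1+b)}$. If $\Theta\le K$, then
$\min\{\Theta,\Theta^{1-b}\}\ge K^{-b}\Theta$. If $\Theta>K$, then
$Y\ge\Theta/2$ and $\min\{hY^2,|Y|\}\ge K^{-b}\Theta/4$. Therefore
\[
 h^{-1}(\E\ee^{-hY}-1)\ge1-\E\Theta+\tfrac1{12}K^{-b}\E\Theta
 \ge\tfrac1{12}K^{-b}.
\]
Since $hK^{-b}=h^{1/(1-\gamma)}$, the claim follows.

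\emph{Step 2 (a barrier).} Take $h=(48(\ee^{\rho\Delta}-1))^{1-\gamma}$ and
$\varepsilon=\Delta/h$. For small $\Delta$ we have
$\E\ee^{-hY}\ge\ee^{\rho\Delta}$, $\Delta\le\varepsilon\le1$, and
$\varepsilon\ge\Delta^\gamma/C$. Let $\phi(t)=\ee^{-t}$ for $t\ge-2$, continued
by its tangent line for $t<-2$, and put
\[
 \Phi(x)=\varepsilon\,\phi(\max\{x,-2\}/\varepsilon).
\]
This function is bounded, nonincreasing, $\ee^2$-Lipschitz, and convex on
$[-2,\infty)$. By monotonicity,
$\Lc^\mu_\Delta\Phi(x)\ge\Delta^{-1}\E[\Phi(x+\Delta Y)-\Phi(x)]$. There are
three cases.
\begin{itemize}
\item If $x\ge-\varepsilon$, then
$\Lc^\mu_\Delta\Phi\ge\Delta^{-1}(\E\ee^{-hY}-1)\Phi\ge\rho_\Delta\Phi$.
\item If $-1\le x<-\varepsilon$, then $\Lc^\mu_\Delta\Phi\ge0$ by Jensen's
inequality, and $\Phi\le(1+\ee^2)|x|$.
\item If $x<-1$, then $\Lc^\mu_\Delta\Phi\ge-\ee^2\E Y_+\ge-\ee^2$, and
$\Phi\le1+2\ee^2$.
\end{itemize}
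Thus $\rho_\Delta\Phi-\Lc_\Delta^\mu\Phi\le C_0(1-c)$ for all $\mu\in\Dc$, with
$C_0$ depending only on $\rho$. So $1/\rho_\Delta-\Phi/C_0$ is a supersolution
of \eqref{eq:discrete}. Since $T_\Delta$ is a monotone contraction,
$\hat v_\Delta(0)\le1/\rho-\varepsilon/C_0$. Finally,
$v_\Delta-\hat v_\Delta=O(\Delta)$.
\end{proof}

\section{Supercritical Growth}\label{sec:super}

We now drop (A3). Suppose that
\begin{equation}\label{eq:additive}
 f(x,u,w)=f^\circ(x,u,w)+\chi(w),\qquad
 |f^\circ|\le C(1+|w|^{q_0}),\quad0\le q_0<r,
\end{equation}
where $\chi$ is continuous and positively homogeneous of degree $q>0$. If
$q>r$, some laws in the ball may have no mean drift, so we define the relaxed
value by exhaustion. Let $\Dc^R$ consist of the laws in $\Dc$ supported in
$\{|w|\le R\}$. For large $R$ it is nonempty, and on this support
Assumption~\ref{ass} holds with a subcritical drift. Let $V_R$ be the
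corresponding relaxed value, and put $V_\infty=\sup_RV_R$.

\begin{theorem}[The Supercritical Limit]\label{thm:super}
Assume (A2), (A4), and \eqref{eq:additive} with $q>r$. Then
$v_\Delta\to V_\infty$ locally uniformly, for both orders.
\end{theorem}

\begin{proof}
\emph{Step 1 (lower bound).} The sampled value increases with the ambiguity
set. By Corollary~\ref{cor:sub} and Lemma~\ref{lem:fixed}, the functions $V_R$
increase with $R$, have modulus $\Omega$, and satisfy
$V_R\le\liminf v_\Delta$. Hence $V_\infty\le\liminf v_\Delta$, and
$V_R\to V_\infty$ locally uniformly. For $R'\ge R$, the function $V_{R'}$ is a
supersolution of \eqref{eq:relaxed} for $\Dc^R$. By stability of first-order
viscosity supersolutions, so is $V_\infty$.

\emph{Step 2 (large jumps give no gain).} Let $p\in D^-V_\infty(y)$ and
$e\in\Sigma$. With $t=\frac12\theta^r(R+\|w_0\|_{L^r})^{-r}$, the law
$(1-t)\bar\mu+t\delta_{Re}$ belongs to $\Dc^R$ for large $R$. The supersolution
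inequality gives $M\ge tR^q\,p\cdot\chi(e)-C|p|$. Letting $R\to\infty$ shows
that $p\cdot\chi(e)\le0$.

The quadratic inf-convolutions of $V_\infty$ are Lipschitz, and wherever their
gradients exist they belong to $D^-V_\infty(y)$ for some $y$. They are
therefore nonincreasing in every direction $\chi(e)$. Passing to the limit,
\begin{equation}\label{eq:monotone}
 V_\infty(y+s\chi(w))\le V_\infty(y)\qquad(y\in\R^d,\ s\ge0,\ w\in W).
\end{equation}

\emph{Step 3 (upper bound).} Use \eqref{eq:doubling} with
$v_1=\hat v_\Delta$, $v_2=V_\infty$, and $\sigma=0$. Parts (i) and (iii) of
Lemma~\ref{lem:doubling} do not use (A3). Given $\mu'\in\Dc$, take
$w'\sim\mu'$ and $w$ as in Lemma~\ref{lem:split}(ii). The law $\mu$ of $w$ lies
in $\Dc^R$. Put $E=I\cup\{|w'|>R\}$. Off $E$ we have $w=w'$, and on $E$ the
variable $w$ is bounded independently of $R$. By H\"older's inequality and
$q_0<r$,
\[
 \E\bigl(|f^\circ(x,u,w')-f(x,u,w)|;E\bigr)\le\epsilon_R,
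\]
where $\epsilon_R\to0$ is independent of $x,u,\mu'$. Apply the logarithmic
variant of \eqref{eq:increment} with
\[
 a'=\Delta f(x,u,w),\quad a=\Delta f(x,u,w')-a',\quad
 b=\Delta\chi(w')\one_E,\quad b'=0 .
\]
The increment of $v_2$ is nonpositive by \eqref{eq:monotone}, and the
logarithms have bounded expectations over $\Dc$. Using also
$p_1\cdot F(x,u,\mu)-p_2\cdot F(y,u,\mu)\le L\kappa\psi+C_R\beta$, we find
\[
 \Lc_\Delta^{u,\mu'}\hat v_\Delta(x)\le p_2\cdot F(y,u,\mu)
 +\kappa\bigl(L\psi+\epsilon_R+C_R\Delta/\psi\bigr)+C_{R,\Delta}\beta .
\]
Since $\psi\ge\tau$, the bracket is at most $\Lambda\psi$ if we take $R$ large
and then $\Delta$ small, depending on $\tau$ but not on $\beta$. The law $\mu$
does not depend on $u$. Thus \eqref{eq:discrete}, Step 1, and
$\rho\hat v_\Delta\le\rho_\Delta\hat v_\Delta$ verify the hypothesis of
Lemma~\ref{lem:doubling}(iii). Letting $\beta\downarrow0$ gives
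$\hat v_\Delta\le V_\infty+\Omega(\tau)$. As $\tau$ is arbitrary, $v_\Delta$
converges pointwise, and the common modulus makes the convergence locally
uniform.
\end{proof}

For \eqref{eq:additive} with $\chi\not\equiv0$, the sampled values therefore
converge for every $q>0$. By Corollary~\ref{cor:sub} and
Theorems~\ref{thm:critical}, \ref{thm:iff}, and~\ref{thm:super}, the limit is
the relaxed value for all costs exactly when $q\ne r$.

\section{Modeling Comparisons}\label{sec:examples}

\begin{example}[Control authority does not remove jump risk]
Take the scalar model of \cite{GYK}: $f=u+w$, $U=[-1,1]$, $W=\R$,
$c=x^2/(1+x^2)$, a centered $\nu$, and $0<\theta<1$. The controller can cancel
every mean disturbance, so $V(0)=0$. Bounded speed gives $V(1)>0$. For $r>1$
the sampled values tend to $V$. For $r=1$, their limit satisfies $\Vc(0)>0$ in
both orders. Otherwise $0\in D^-\Vc(0)$, and unit jumps at rate $\theta$ in
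\eqref{eq:critical} would give $0\ge\theta\Vc(1)\ge\theta V(1)>0$.
\end{example}

\begin{example}[Subsequences can be necessary]
Take one control, $d=r=\theta=1$, $f=w$, $\nu=\delta_0$, and
$W=\{0,1,4,4^2,\dots\}$. For $j=1,2$, the sequence $\Delta_n=j4^{-n}$ has jump
set $J_j\times\{1\}$, where $J_j=\{0,\infty\}\cup j4^{\mathbb Z}$. Equation
\eqref{eq:critical} becomes $\rho v=c+S_j[v]$, with
$S_j[v](x)=\sup_{s\in J_j}\nabla_sv(x,v'(x);1)$. Let $\varphi$ be smooth and
supported in $(1,4)$, with $\varphi(2)>0$. For a large constant $k$, the cost
$c=\rho\varphi-S_1[\varphi]+k$ is nonnegative, bounded, and Lipschitz. The limit
for $j=1$ is $\varphi+k/\rho$. The limit for $j=2$ is different, because
$S_1[\varphi](0)=0<S_2[\varphi](0)$.
\end{example}

\begin{example}[The range $q_f,q_L\le r$ cannot be enlarged to $q_f,q_L\le q$]
Let $q>r$. Take one control, $d=\theta=1$, $W=\R$, $\nu=\delta_0$,
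$f=x|w|^q$, and $c=\min\{|x|,1\}$. The operator $T_\Delta$ is a contraction on
bounded lower semicontinuous functions. Its fixed point is $0$ at the origin
and equals $\bar v=\Delta/(1-\ee^{-\rho\Delta})$ on $|x|\ge1$. For $0<|x|<1$,
put mass $t=(\Delta|x|)^{r/q}$ at $w=(\Delta|x|)^{-1/q}$ and the rest at $0$.
This gives $\bar v\ge v_\Delta(x)\ge t\bar v/(\ee^{\rho\Delta}-1+t)$. Since
$t/\Delta\to\infty$, the pointwise limit is $\rho^{-1}\one_{x\ne0}$. Thus there
is no continuous limit.
\end{example}

\section{Conclusions}

At critical growth, transport budget that escapes to infinity survives in the
fluid limit as jumps. The resulting equation determines the limit for both
orders of play, with optimal rates in the two classes of
Theorem~\ref{thm:rate}. We have characterized this limit through its equation
and have not constructed a continuous-time jump game with nonanticipative
strategies. Supercritical terms that depend on the state or the control also
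remain untreated, apart from the last example.

\end{document}
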